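\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\cR}{\mathcal R_\rho}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact conditions for the nonparametric estimation of risk measures of collective risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical plug-in estimator, based on $u_n$ observed claims, for the individual premium in a collective of $n$ i.i.d.\ risks. Lauer and Z\"ahle showed that it behaves like the empirical mean if $u_n$ is asymptotically proportional to $n$ and the claims have more than two moments. We determine how far this extends. For claims with $\lambda\ge2$ moments and law-invariant coherent risk measures on $L^p$, $1\le p\le\lambda$, we give a growth condition on $u_n$ that is necessary and sufficient for the weak limit theorem to hold throughout the class. It also yields a Marcinkiewicz--Zygmund strong law. For the Average Value at Risk and for expectiles, two moments and $u_n\to\infty$ suffice. For the Value at Risk the exact condition is $u_n=o(n^2)$. For proportional $u_n$ and coherent risk measures, the estimator is asymptotically normal if and only if the claims lie in the domain of attraction of the normal law.
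\end{abstract}

\section{Introduction}

Let $\mu$ be the claim distribution of each of $n$ independent insurance risks, so that their total claim has distribution $\mu^{*n}$. If $\cR$ is the functional on distributions induced by a law-invariant risk measure $\rho$, each member of the collective is charged the premium $\frac1n\cR(\mu^{*n})$. Suppose that $\mu$ is known only through i.i.d.\ observations $Y_1,\dots,Y_u$, with empirical measure $\wh\mu_u$, empirical mean $\wh m_u$ and empirical variance $\wh s_u^2$. The empirical plug-in estimator for the premium then has the error
\[
 \cE_{n,u}:=\frac{\cR(\wh\mu_u^{*n})-\cR(\mu^{*n})}{n}.
\]
Write $m$ and $s^2$ for the mean and the variance of $\mu$. Building on \cite{KZ}, Lauer and Z\"ahle \cite[Theorem 2.3]{LZ} proved that
\begin{equation}\label{LZ}
 \cE_{n,u_n}=(\wh m_{u_n}-m)+o(n^{-1/2})\qquad\pr\text{-a.s.},
\end{equation}
and deduced a strong law with rates and a weak limit theorem. They assume that $u_n/n\to c\in(0,\infty)$, that $\mu$ has a finite moment of order $\lambda>2$, and that $\cR$ is H\"older continuous at the standard normal law for a weighted Kolmogorov distance.

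Later work treats the bootstrap in the same proportional regime \cite{LZ17,Lauer}. A separate theory applies when the collective stays fixed and only $u$ grows \cite{Pitts,Lauer,BZ}; see also \cite{BT} for rates when $n=1$. We know of no corresponding result for the range in between, where $n\to\infty$ and $u_n$ is much larger than $n$. This range arises when a collective is priced with market-wide data. Here (\ref{LZ}) is not enough, because its bound on the remainder can exceed the order $u_n^{-1/2}$ of the leading term. Nor can one in general compare both convolutions with a normal law, because the error of that comparison does not decrease with $u_n$.

In this article we identify the sequences $(u_n)$ for which
\begin{equation}\label{goal}
 \cE_{n,u_n}=(\wh m_{u_n}-m)+o_\pr(u_n^{-1/2})
\end{equation}
holds for all $\mu$ with $\lambda\ge2$ moments and all law-invariant coherent $\rho$ on $L^p$. No H\"older condition is needed. The answer has four regimes. For $\lambda=4$, for instance, it reads as follows.
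\[
\begin{array}{c|c|c|c|c}
 p<4/3&p=4/3&p=3/2&p=2&p=4\\ \hline
 \text{no condition}&\log u_n=O(\sqrt n)&u_n=O(n^4)&u_n=O(n^2\log n)&u_n=O(n^{3/2})
\end{array}
\]
We also solve the problem for the Value at Risk. In the proportional regime we find the exact condition on $\mu$ for asymptotic normality, and this condition admits infinite variance.

Our main tool is a direct comparison of $\wh\mu_u^{*n}$ with $\mu^{*n}$, obtained by applying Hoeffding's projection to the dual variable of $\rho$. For $p\ge2$ we combine it with the classical tilting argument for moderate deviations and with an entropy argument of the kind used in \cite{IMR} for Chang's inequality.

Some related results should be mentioned. The preliminary Lemma \ref{normal} is a routine extension of an argument of Bickel and Freedman \cite{BF}; for $p=1$ its deterministic part is in \cite{KLS}. Some of our counterexamples rest on large claims that are missing from the sample, an effect studied for rare-event probabilities in \cite{HLL}. The domain of attraction of the normal law is known to characterize convergence in probability of the bootstrap distribution of the mean \cite{GZ,CM}. The sufficiency part of Theorem \ref{dan} follows that line. Its necessity part starts from the law of a single functional of the bootstrap distribution and needs a different argument.

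Section \ref{results} states the theorems, Section \ref{illustration} applies them to standard risk measures, and Section \ref{proofs} contains the proofs.

\section{Results}\label{results}

All spaces $L^p$ are taken over an atomless probability space, and $\cM(L^p)$ is the set of laws on $\R$ with a finite $p$th moment. A map $\rho:L^p\to\R$ is \emph{coherent} if it is nondecreasing, subadditive and positively homogeneous, and $\rho(X+x)=\rho(X)+x$ for $x\in\R$. It is \emph{law-invariant} if $\rho(X)$ depends only on the law $\nu$ of $X$; we then write $\cR(\nu):=\rho(X)$. Throughout, $(Y_i)$ is an i.i.d.\ sequence with nondegenerate law $\mu$, and $(u_n)$ is a sequence of positive integers with $u_n\to\infty$.

\begin{assumption}\label{ass}
Let $2\le\lambda<\infty$, $1\le p\le\lambda$ and $\kappa:=\frac12+\frac1\lambda-\frac1p$.
\begin{itemize}
\item[(a)] $\mu\in\cM(L^\lambda)$.
\item[(b)] If $p=1$ or $\kappa<0$, there is no further condition on $(u_n)$. Otherwise,
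\[
\begin{array}{ll}
 \log u_n=O(n^{1-2/\lambda})&\text{if }\kappa=0\text{ and }p>1,\\[2pt]
 u_n=O(n^{(1-1/p)/\kappa})&\text{if }\kappa>0\text{ and }p<2,\\[2pt]
 u_n=O\big(n^{1+(\lambda-2)/p}(\log n)^{\lambda/p-1}\big)&\text{if }p\ge2.
\end{array}
\]
\item[(c)] $\rho:L^p\to\R$ is law-invariant and coherent.
\end{itemize}
\end{assumption}

Condition (b) always holds if $u_n=O(n)$. The next two theorems together form our main result.

\begin{theorem}\label{suff}{\bf(Coherent risk measures)}
Under Assumption \ref{ass}:
\begin{itemize}
\item[(i)] Both (\ref{LZ}) and (\ref{goal}) hold.
\item[(ii)] $u_n^\gamma\,\cE_{n,u_n}\to0$ $\pr$-a.s.\ for every $\gamma<1/2$.
\item[(iii)] The law of $\sqrt{u_n}\,\cE_{n,u_n}$ converges weakly to $\cN_{0,s^2}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{nec}{\bf(Necessity of the growth condition)}
Let $\lambda\ge2$ and $1\le p\le\lambda$, and suppose that $(u_n)$ violates (b). Then there are a law $\mu$ on $[0,\infty)$ satisfying (a) and a risk measure $\rho$ satisfying (c) for which the sequence $(\sqrt{u_n}\,\cE_{n,u_n})$ is not tight.
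\end{theorem}

The Value at Risk $\mathrm{VaR}_\alpha$, the lower $\alpha$-quantile, is not coherent and has its own threshold.

\begin{theorem}\label{var}{\bf(Value at Risk)}
Let $\rho=\mathrm{VaR}_\alpha$ with $\alpha\in(0,1)$, and let $\mu\in\cM(L^2)$. If $u_n=o(n^2)$, then (i)--(iii) of Theorem \ref{suff} hold. If $u_n\ne o(n^2)$, then (iii) fails for every lattice distribution $\mu$.
\end{theorem}

The last theorem returns to the proportional regime of \cite{LZ}.

\begin{theorem}\label{dan}{\bf(Exact condition on the claims)}
Let $1\le p<\infty$, let $\rho:L^p\to\R$ be law-invariant and coherent, let $\mu\in\cM(L^p)$, and let $u_n/n\to c\in(0,\infty)$. The following are equivalent:
\begin{itemize}
\item[(i)] There are $a_n>0$ and $d_n\in\R$ such that the law of $(\cR(\wh\mu_{u_n}^{*n})-d_n)/a_n$ converges weakly to $\cN_{0,1}$.
\item[(ii)] $\mu$ lies in the domain of attraction of the normal law, that is,
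\[
 x^2\,\pr[|Y_1|>x]\big/\ex\big[Y_1^2\one_{\{|Y_1|\le x\}}\big]\to0,\qquad x\to\infty.
\]
\end{itemize}
In this case the law of $\sqrt{u_n}\,\cE_{n,u_n}/\wh s_{u_n}$ converges weakly to $\cN_{0,1}$.
\end{theorem}

\begin{remark}
Whenever one of these weak limit theorems applies, the points
$\frac1n\cR(\wh\mu_{u_n}^{*n})\pm\wh s_{u_n}u_n^{-1/2}\Phi^{-1}(1-\eta/2)$
bound an asymptotic confidence interval of level $1-\eta$ for the premium. Here $\Phi$ is the standard normal distribution function. If $u_n/n\to c$ and the error is scaled by $\sqrt n$, as in \cite{LZ}, the limiting variance is $s^2/c$.
\end{remark}

\begin{remark}
Theorem \ref{nec} concerns the whole class given by (a) and (c); a particular pair $(\mu,\rho)$ may allow faster growth. Also, \cite[Theorem 2.3(i)]{LZ} gives a rate for the distance between the plug-in estimator and the estimated normal approximation. We neither use nor sharpen that rate.
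\end{remark}

\section{Illustration of Assumption \ref{ass}}\label{illustration}

Together with Theorem \ref{var}, the following cases include every risk measure for which the hypotheses of \cite{LZ} are verified there.

\subsection{Average Value at Risk and expectiles}

Let $Q_\nu$ be the lower quantile function of $\nu$. For $v\in(0,1]$, the Average Value at Risk at level $1-v$ is $A_v(\nu):=v^{-1}\int_{1-v}^1Q_\nu$. We use the same symbol for random variables. For $v<1$ we have, by \cite{RU},
\begin{equation}\label{RU}
 vA_v(\nu)=\min_{x\in\R}\Big\{vx+\int(y-x)_+\,\nu(dy)\Big\},
\end{equation}
and the minimum is attained at every $(1-v)$-quantile. Both $A_v$ and the expectiles of level at least $1/2$ are coherent on $L^1$; see \cite{FS,BKMR}. For them, Theorem \ref{suff} therefore holds for every $\mu$ with finite variance and every sequence $u_n\to\infty$.

The estimated normal approximation $\wh m_u+\wh s_u\cR(\cN_{0,1})/\sqrt n$ of \cite{KZ,LZ} does not share this property. Take $\rho=A_{1/2}$ and the symmetric Bernoulli law. The premium is rational, whereas the approximation tends to the irrational number $1/2+(2\pi n)^{-1/2}$ as $u\to\infty$. So its error is not $O_\pr(u_n^{-1/2})$ if $u_n$ grows fast enough.

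\subsection{Distortion and moment risk measures}

Let $g$ be a convex distortion function with $1-g(t)\le L(1-t)^\beta$, where $\beta\in(0,1]$. The associated risk measure satisfies $\rho_g(|X|)\le L\int_0^\infty\pr[|X|>x]^\beta dx$. Hence (c) holds for every $p>1/\beta$, and Theorem \ref{suff} applies if $\lambda\beta>1$. If $\beta>1/2+1/\lambda$, no growth condition is needed.

The one-sided moment risk measure $\ex X+a\|(X-\ex X)_+\|_p$, $a\in(0,1]$, satisfies (c) with the same $p$. The borderline case $\lambda=p\ge2$ is allowed, and (b) then reads $u_n=O(n^{2-2/p})$.

\section{Proofs}\label{proofs}

We write $m(\nu)$ and $s(\nu)$ for the mean and standard deviation of $\nu$, $W_p$ for the Wasserstein distance, and $q$ for the exponent conjugate to $p$. Constants $C$ may change from line to line. With the safety loading $\ell_n(\nu):=\frac1n\cR(\nu^{*n})-m(\nu)$ we have
\[
 \cE_{n,u}=(\wh m_u-m)+r_{n,u},\qquad r_{n,u}:=\ell_n(\wh\mu_u)-\ell_n(\mu).
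\]
A \emph{spectrum} is a nondecreasing probability density on $(0,1)$. The spectrum of $A_v$ is $\varphi_v:=v^{-1}\one_{(1-v,1)}$, and every spectrum is a mixture $\int\varphi_v\,\vartheta(dv)$ for a probability measure $\vartheta$ on $(0,1]$; see \cite[Section 4.6]{FS}. Under (c), the Kusuoka representation on $L^p$ (see \cite{Sh}) provides a set $\mathcal S$ of spectra with
\begin{equation}\label{kus}
 \cR(\nu)=\sup_{\varphi\in\mathcal S}\int_0^1\varphi\,Q_\nu,\qquad K:=\sup_{\varphi\in\mathcal S}\|\varphi\|_q<\infty.
\end{equation}
In particular $\rho$ is $K$-Lipschitz on $L^p$. The estimator is thus a continuous function of the observations, as it also is for $\mathrm{VaR}_\alpha$, and so it is measurable. Let $\ell_n^\varphi$ be the loading that belongs to a single spectrum, so that $\ell_n=\sup_{\varphi\in\mathcal S}\ell_n^\varphi$. We also use Rosenthal's inequality for i.i.d.\ variables and $a\ge2$:
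\begin{equation}\label{ros}
 \Big\|\sum_{i=1}^n(\xi_i-\ex\xi_i)\Big\|_a\le C_a\big(n^{1/2}\|\xi_1\|_2+n^{1/a}\|\xi_1\|_a\big).
\end{equation}

\begin{lemma}\label{normal}
Assume (a), and let $\rho$ satisfy (c) or be $\mathrm{VaR}_\alpha$. As $\min\{n,u\}\to\infty$, both $\sqrt n\,\ell_n(\mu)$ and, almost surely, $\sqrt n\,\ell_n(\wh\mu_u)$ tend to $s\cR(\cN_{0,1})$. In particular (\ref{LZ}) holds.
\end{lemma}

\begin{proof}
Let $\nu^{[n]}$ be the law of $n^{-1/2}\sum_{i\le n}(X_i-m(\nu))$ for i.i.d.\ $X_i\sim\nu$. Then $\sqrt n\,\ell_n(\nu)=\cR(\nu^{[n]})$. Coupling the summands optimally and using (\ref{ros}) gives $W_\lambda(\nu^{[n]},\mu^{[n]})\le CW_\lambda(\nu,\mu)$ for all $n$. We have $W_\lambda(\mu^{[n]},\cN_{0,s^2})\to0$. For $\mu$ with bounded support this follows from the central limit theorem and (\ref{ros}) with $a=2\lambda$, and the preceding bound extends it to all $\mu$. Finally, $W_\lambda(\wh\mu_u,\mu)\to0$ a.s., and $\cR$ is $W_\lambda$-continuous at $\cN_{0,s^2}$.
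\end{proof}

The next lemma reduces the comparison of two convolution powers to that of the single claim distributions. Fix $n$, a spectrum $\varphi\in L^q(0,1)$ and $\nu\in\cM(L^p)$. Let $U_0,\dots,U_n$ be independent and uniform on $(0,1)$, let $F$ be the distribution function of $S:=\sum_{i=1}^nQ_\nu(U_i)$, and put
\begin{equation}\label{psi}
 V:=F(S-)+U_0\big(F(S)-F(S-)\big),\qquad \psi(t):=\ex[\varphi(V)\,|\,U_1=t]-1.
\end{equation}

\begin{lemma}\label{proj}
The function $\psi$ is nondecreasing with $\int_0^1\psi=0$, and
\[
 \ell_n^\varphi(\nu)-\ell_n^\varphi(\nu')\le\int_0^1\psi\,(Q_\nu-Q_{\nu'})\qquad\text{for all }\nu'\in\cM(L^p).
\]
Moreover, $\|\psi\|_a\le2n^{-1/a}\|\varphi\|_a$ for $2\le a\le\infty$.
\end{lemma}

\begin{proof}
The variable $V$ is uniform, $S=Q_{\nu^{*n}}(V)$ a.s., and $V$ is nondecreasing and symmetric in $U_1,\dots,U_n$. This gives the first two properties. Put $S':=\sum_iQ_{\nu'}(U_i)$. The Hardy--Littlewood inequality gives $\int\varphi\,Q_{(\nu')^{*n}}\ge\ex[\varphi(V)S']$, and therefore
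\[
 \int\varphi\,(Q_{\nu^{*n}}-Q_{(\nu')^{*n}})\le\ex[\varphi(V)(S-S')]=n\int(1+\psi)(Q_\nu-Q_{\nu'}).
\]
This is the asserted inequality. The linear map $Z\mapsto(\ex[Z|U_i]-\ex Z)_{1\le i\le n}$ from $L^a$ to $\ell^a(L^a)$ has norm at most $1$ for $a=2$, by Bessel's inequality, and at most $2$ for $a=\infty$. By the Riesz--Thorin theorem its norm is at most $2$ in between. Apply this to $Z=\varphi(V)$.
\end{proof}

For $p>2$ the spectra need not be square integrable. The following bound, which also gives the sharp result for $p=2$, will be used instead.

\begin{lemma}\label{trunc}
Let $\lambda,q'\in(2,\infty)$ and $a,s_0,M>0$. There are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $v\in[n^{-a},1]$. Let $\nu$ be concentrated on $\{|x|\le c_0\sqrt{n\log n}\}$, with $s(\nu)\ge s_0$ and $\int|x|^\lambda d\nu\le M$. Then the function $\psi$ in (\ref{psi}) for $\varphi=\varphi_v$ satisfies $\|\psi\|_{q'}\le n^{-1/(2q')}$.
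\end{lemma}

\begin{proof}
Put $B:=\sqrt{2a}+1$, $\lambda':=\min\{\lambda,3\}$ and $\eta:=2c_0/s_0$. Choose $c_0$ so that
\[
 (B+2)\eta<\min\{\lambda'/2-1,\ 1/(2q')\}.
\]
Let $W:=(S-\ex S)/(s(\nu)\sqrt{n\log n})$. Each of its $n$ centered summands ranges over an interval of length at most $\eta$. All error terms below are uniform in $\nu$.

Since $|e^y-1-y-y^2/2|\le|y|^{\lambda'}e^{|y|}$, we have, uniformly in $|\theta|\le B+2$,
\[
 \ex\,n^{\theta W}=\Big(1+\frac{\theta^2\log n}{2n}+O\Big(\Big(\frac{\log n}n\Big)^{\lambda'/2}n^{(B+2)\eta}\Big)\Big)^n=(1+o(1))\,n^{\theta^2/2}.
\]
For $x\in[0,B]$, Markov's inequality gives $\pr[W\ge x]\le(1+o(1))n^{-x^2/2}$. For a lower bound fix $\eps\in(0,1)$ and put $\theta:=x+\eps$. Under the probability with density proportional to $n^{\theta W}$, the variables $n^{\pm\eps(W-\theta)}$ have expectation $(1+o(1))n^{\eps^2/2}$. So under that probability the event $|W-\theta|\ge\eps$ has mass $O(n^{-\eps^2/2})$. Hence $\pr[W>x]\ge(1+o(1))n^{-\theta^2/2-\theta\eps}$. As $\eps$ is arbitrary, and by monotonicity for $x<0$,
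\begin{equation}\label{md}
 \pr[W>x]\text{ and }\pr[W\ge x]\text{ both equal }n^{-x_+^2/2+o(1)},\text{ uniformly in }x\le B.
\end{equation}

For $v=1$ we have $\psi=0$. For $v<1$ let $w$ be the lower $(1-v)$-quantile of $W$. Then $\pr[W>w]\le v\le\pr[W\ge w]$, and (\ref{md}) forces $w\le B$ for large $n$. The event $V>1-v$ implies $W\ge w$, and resampling $U_1$ changes $W$ by at most $\eta$. So for large $n$,
\[
 0\le1+\psi\le\frac{\pr[W\ge w-\eta]}{\pr[W>w]}\le n^{B\eta+o(1)}\le b:=n^{1/(2q')}.
\]
The density $\varphi_v(V)$ has relative entropy $\log(1/v)$ with respect to the law of $(U_0,\dots,U_n)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Thus $n\int(1+\psi)\log(1+\psi)\le a\log n$. On $[-1,b-1]$ we have $(1+x)\log(1+x)\ge x+x^2/(2b)$, so $\|\psi\|_2^2\le2ab(\log n)/n$. Consequently $\|\psi\|_{q'}^{q'}\le2ab^{q'-1}(\log n)/n\le n^{-1/2}$ for large $n$.
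\end{proof}

It remains to control the integral in Lemma \ref{proj} uniformly over monotone $\psi$. For $N\in\mathbb N$ and $t\in[0,1]$ let
\[
 \Gamma_N(t):=\max_{N\le u\le2N}\ \sup_I\Big|\int_I(Q_{\wh\mu_u}-Q_\mu)\Big|,
\]
where $I$ runs through the intervals $(0,v)$ and $(1-v,1)$ with $0\le v\le t$. For nondecreasing $\psi\in L^q(0,1)$, the sets $\{\psi>y\}$ and $\{\psi<-y\}$ are intervals of this type, up to endpoints. Fubini's theorem therefore gives
\begin{equation}\label{layer}
 \Big|\int\psi\,(Q_{\wh\mu_u}-Q_\mu)\Big|\le2\int_0^\infty\Gamma_N\big(\mathrm{Leb}\{|\psi|>y\}\big)\,dy,\qquad N\le u\le2N.
\end{equation}
Let $H$ be the nonincreasing rearrangement of $|Y_1-m|$ on $(0,1)$, and put $\sigma(t):=(\int_0^tH^2)^{1/2}$.

\begin{lemma}\label{emp}
Let $\mu\in\cM(L^\lambda)$ with $\lambda\ge2$.
\begin{itemize}
\item[(i)] $\|\Gamma_N(t)\|_2\le C\sigma(t)/\sqrt N$ with an absolute constant $C$.
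\item[(ii)] Let $1<p<2$. There are random variables $G_{N,p}$ such that the left side of (\ref{layer}) is at most $\|\psi\|_q\,G_{N,p}$ for all nondecreasing $\psi\in L^q(0,1)$, and
\[
 \sqrt N\,\ex G_{N,p}\le\begin{cases}C_{p,\lambda}\|Y_1\|_\lambda,&\kappa<0,\\ o(\sqrt{\log N}),&\kappa=0,\\ o(N^\kappa),&\kappa>0.\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i): We may take $m=0$ and, by reflection, consider only $I=(1-v,1)$. Put $D_u(x):=\int(y-x)_+\,(\wh\mu_u-\mu)(dy)$. The functions $(\cdot-x)_+$, $x\ge z$, have nested subgraphs and the envelope $(\cdot-z)_+$. The maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW} bounds the $L^2$-norm of $\sup_{x\ge z}|D_u(x)|$ by $Cu^{-1/2}\|(Y_1-z)_+\|_2$. Since $u\sup_{x\ge z}|D_u(x)|$ is a submartingale in $u$, Doob's inequality gives
\begin{equation}\label{vc}
 \Big\|\max_{N\le u\le2N}\sup_{x\ge z}|D_u(x)|\Big\|_2\le\frac{C\|(Y_1-z)_+\|_2}{\sqrt N}.
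\end{equation}
Similarly $\|\max_{N\le u\le2N}|\wh m_u|\|_2\le Cs/\sqrt N$. Note also that $\sigma(t)\ge s\sqrt t$.

Let $t>1/4$. By (\ref{RU}), the integral over $I$ is at most $\sup_x|D_u(x)|$ in absolute value. Use (\ref{vc}) with $z=0$ for $x\ge0$. For $x<0$ use its mirror image and $(y-x)_+=(y-x)+(x-y)_+$. This gives the bound $Cs/\sqrt N$, which suffices.

Let $0<t\le1/4$ and $z:=Q_\mu(1-2t)$. As $|Q_\mu|\ge|z|$ on a set of measure at least $2t$,
\[
 \|(Y_1-z)_+\|_2\le\sigma(2t)+|z|\sqrt{2t}\le2\sigma(2t)\le3\sigma(t).
\]
Let $\Omega_0$ be the event that $\wh\mu_u[z,\infty)>t$ for all $u\in[N,2N]$. Since $\mu[z,\infty)\ge2t$, Kolmogorov's inequality gives $\pr[\Omega_0^c]\le4/(Nt)$. On $\Omega_0$, for $v\le t$, the minima in (\ref{RU}) for $\mu$ and $\wh\mu_u$ are attained in $[z,\infty)$, so that $|\int_I(Q_{\wh\mu_u}-Q_\mu)|\le\sup_{x\ge z}|D_u(x)|$. Off $\Omega_0$ we still have
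\[
 -t|\wh m_u|-\sqrt t\,\sigma(t)\le\int_I(Q_{\wh\mu_u}-Q_\mu)\le D_u(Q_\mu(1-v)),
\]
by $\int_IQ_{\wh\mu_u}\ge v\wh m_u$ and (\ref{RU}). The absolute value of the integral is thus always at most
\[
 \sup_{x\ge z}|D_u(x)|+t|\wh m_u|+\sqrt t\,\sigma(t)\one_{\Omega_0^c}.
\]
Taking the maximum over $u$ and then $L^2$-norms proves (i).

(ii): For $k\ge0$ let $w_k$ be the length of the interval of those $y>0$ for which $2^{-k-1}<\mathrm{Leb}\{|\psi|>y\}\le2^{-k}$. Then $\sum_k2^{-k-1}w_k^q\le\|\psi\|_q^q$. By (\ref{layer}) and H\"older's inequality we can take
\[
 G_{N,p}:=4\Big(\sum_{k\ge0}\big(2^{k/q}\Gamma_N(2^{-k})\big)^p\Big)^{1/p}.
\]
Put $c_k:=2^{k(1/2-1/\lambda)}\sigma(2^{-k})$. H\"older's inequality gives $c_k^\lambda\le\int_0^{2^{-k}}H^\lambda\to0$. If $\lambda>2$, which is the case when $\kappa=0$, Hardy's inequality also gives
\[
 \sum_kc_k^\lambda\le2\int_0^1\Big(\frac1t\int_0^tH^2\Big)^{\lambda/2}dt<\infty.
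\]
By (i), the terms with $2^k\le N$ contribute at most $C(\sum_{2^k\le N}(c_k2^{k\kappa})^p)^{1/p}$ to $\sqrt N\,\ex G_{N,p}$. This has the stated order in each case; for $\kappa=0$ use $(c_k)\in\ell^\lambda$ and $1/p-1/\lambda=1/2$.

For the other terms use $\Gamma_N(t)\le tM_N+t^{1-1/\lambda}(\int_0^tH^\lambda)^{1/\lambda}$, where $M_N:=\max_{i\le2N}|Y_i-m|$. Their contribution is at most
\[
 CN^\kappa\Big(N^{-1/\lambda}\,\ex M_N+\Big(\int_0^{1/N}H^\lambda\Big)^{1/\lambda}\Big).
\]
The bracket is bounded by $C\|Y_1\|_\lambda$ and tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{suff}}

Lemma \ref{normal} gives (\ref{LZ}). By the central limit theorem and the Marcinkiewicz--Zygmund law for $\wh m_u$, it remains to show
\begin{equation}\label{rem}
 r_{n,u_n}=o_\pr(u_n^{-1/2})\qquad\text{and}\qquad u_n^\gamma r_{n,u_n}\to0\ \text{ a.s.\ for }\gamma<1/2.
\end{equation}
If $p=\lambda=2$, then $u_n=O(n)$ and (\ref{rem}) follows from (\ref{LZ}).

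Otherwise let $N$ run through the powers of $2$ and put $n_*:=\min\{n:u_n\ge N\}$. Then $n_*\to\infty$, and $N\le u_{n_*}$ obeys the bound in (b) with $n_*$ in place of $n$. We shall find random variables $\xi_N$ with $\ex\xi_N=o(N^{-1/2})$ such that, almost surely for all large $N$,
\begin{equation}\label{xi}
 |r_{n,u}|\le\xi_N\qquad\text{for all }n\ge n_*\text{ and }N\le u\le2N.
\end{equation}
This implies (\ref{rem}), by Markov's inequality and because $\sum_NN^\gamma\ex\xi_N<\infty$. In each case below, Lemma \ref{proj} is applied twice, with the roles of the two laws exchanged.

\emph{The case $p=1$.} For $\varphi\in\mathcal S$, Lemma \ref{proj} gives $|\psi|\le2K$ and $\|\psi\|_2\le2K/\sqrt n$. By (\ref{layer}) we can take
\[
 \xi_N:=2\int_0^{2K}\Gamma_N\big(\min\{1,4K^2/(n_*y^2)\}\big)\,dy.
\]
Since $\sigma(0+)=0$, Lemma \ref{emp}(i) and dominated convergence give $\ex\xi_N=o(N^{-1/2})$. The same argument yields $|r_{n,u}|\le4K\Gamma_u(1)$. For later use we record the consequence
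\begin{equation}\label{crude}
 \ex|\cE_{n,u}|\le CK\,s(\mu)/\sqrt u\qquad\text{for all }n,u\text{ and }\mu\in\cM(L^2),\text{ if }p=1.
\end{equation}

\emph{The case $1<p<2$.} Now $\|\psi\|_q\le2Kn^{-1/q}$, so we can take $\xi_N:=2Kn_*^{-1/q}G_{N,p}$. Condition (b) says that $\sqrt{\log N}=O(n_*^{1/q})$ if $\kappa=0$, and that $N^\kappa=O(n_*^{1/q})$ if $\kappa>0$. Whatever the sign of $\kappa$, Lemma \ref{emp}(ii) gives $\ex\xi_N=o(N^{-1/2})$.

\emph{The case $p\ge2$, $\lambda>2$.} Fix $p'\in(1,2\lambda/(\lambda+2))$, with conjugate exponent $q'$. Take $c_0$ from Lemma \ref{trunc} for $a:=p\lambda$, $s_0:=s/2$ and $M:=\ex|Y_1|^\lambda+1$. Put $\tau:=c_0\sqrt{n_*\log n_*}$, and let $\nu^\tau$ be the image of $\nu$ under projection onto $[-\tau,\tau]$.

We first bound the effect of this truncation. Let $\eps(\nu):=\int_{|x|>\tau}|x|^\lambda d\nu$. The Lipschitz property of $\rho$ and (\ref{ros}) give, for $n\ge n_*$ and large $N$,
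\begin{align*}
 |\ell_n(\nu)-\ell_n(\nu^\tau)|&\le C\big(n_*^{-1/2}\tau^{1-\lambda/2}\eps(\nu)^{1/2}+n_*^{1/p-1}\tau^{1-\lambda/p}\eps(\nu)^{1/p}\big)\\
 &\le CN^{-1/2}\big(\eps(\nu)^{1/2}+\eps(\nu)^{1/p}\big).
\end{align*}
Indeed, the first coefficient is at most the second because $n_*\le\tau^\lambda$, and the second is $O(N^{-1/2})$ precisely by (b). For $\nu=\mu$ and for $\nu=\wh\mu_u$ with $N\le u\le2N$, we have $\eps(\nu)\le\eps_N:=\eps(\mu)+2\eps(\wh\mu_{2N})$. Moreover $\ex\eps_N=3\eps(\mu)\to0$.

We next compare the truncated laws. Both $\mu^\tau$ and $\wh\mu_u^\tau$ tend to $\mu$ in $W_\lambda$, almost surely and uniformly in $u\ge N$. So for large $N$ they satisfy the hypotheses of Lemma \ref{trunc} for all $n\ge n_*$. Let $G^\tau_{N,p'}$ be the variable of Lemma \ref{emp}(ii) for the truncated observations. By the choice of $p'$, its expectation is $O(N^{-1/2})$. Lemmas \ref{proj} and \ref{trunc} give
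\[
 |\ell_n^{\varphi_v}(\wh\mu_u^\tau)-\ell_n^{\varphi_v}(\mu^\tau)|\le n_*^{-1/(2q')}G^\tau_{N,p'}\qquad\text{for }v\ge n^{-a}.
\]
For $v<n^{-a}$ the left side is at most $2\tau$. If $\varphi=\int\varphi_v\,\vartheta(dv)$ belongs to $\mathcal S$, then
\[
 \vartheta\big((0,n^{-a})\big)\le\int_{1-n^{-a}}^1\varphi\le Kn^{-a/p}\le Kn_*^{-\lambda}.
\]
Integrating with respect to $\vartheta$ and using (\ref{kus}), we obtain (\ref{xi}) with
\[
 \xi_N:=CN^{-1/2}\big(\eps_N^{1/2}+\eps_N^{1/p}\big)+n_*^{-1/(2q')}G^\tau_{N,p'}+2K\tau n_*^{-\lambda}.
\]
Since $N=O(n_*^\lambda)$, each term has expectation $o(N^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{nec}}

As (b) fails, $p>1$ and $\kappa\ge0$. Let $\mathcal C$ be the convex set of law-invariant coherent risk measures on $L^1$ that satisfy $|\rho(X)|\le K_0\|X\|_p$, where $K_0:=3+(1-4^{-1/q})^{-1}$. Call a law \emph{simple} if it is nondegenerate and has finite support in $[0,\infty)$. Steps 1 and 2 prove the following claim, and Step 3 deduces the theorem.

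\medskip\noindent\emph{Claim.} Let $\mu_0$ be simple, $\eps\in(0,1/2]$ and $y>0$. For arbitrarily large $n$ there are $\rho\in\mathcal C$ and a simple $\mu$, within $\eps$ of $\mu_0$ both in $W_\lambda$ and in total variation, such that $\pr[\sqrt{u_n}\,|\cE_{n,u_n}|>y]\ge1/6$.
\medskip

Let $\mu_0$ be concentrated on $[0,D]$, and write $u=u_n$. All limits are taken along a subsequence on which the ratio of the two sides in (b) tends to infinity. In particular $u/n\to\infty$. The laws $\mu$ constructed below have bounded variances, so $\sqrt u\,(\wh m_u-m(\mu))$ is bounded in $L^2$.

\emph{Step 1: $\kappa>0$.} Put $x:=\sqrt u$ if $\lambda=2$, and $x:=\max\{u^{1/\lambda},4D\sqrt{\lambda n\log n}\}$ if $\lambda>2$. Define
\begin{gather*}
 \pi:=(\eps/x)^\lambda,\qquad\mu:=(1-\pi)\mu_0+\pi\delta_x,\\
 v:=1-(1-\pi)^n,\qquad\rho:=(1-v^{1/p})\,\ex+v^{1/p}A_v.
\end{gather*}
Then $\rho\in\mathcal C$, and for large $n$ the law $\mu$ is as close to $\mu_0$ as required. Also $u\pi\le1/4$, so $n\pi\to0$ and $v\sim n\pi$. For large $n$,
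\begin{equation}\label{big}
 x\ge4D\sqrt{n\log(1/v)}.
\end{equation}
For $\lambda=2$ this holds because $1/v\sim x^2/(\eps^2n)\to\infty$. For $\lambda>2$ it follows from $\log(1/v)\le\lambda\log(x/\eps)$ and $x^2/\log(x/\eps)\ge16D^2\lambda n$.

The event that at least one of $n$ claims equals $x$ has probability $v$. Given this event, the total claim has mean at least $x+(n-1)m(\mu_0)$. Hence
\[
 A_v(\mu^{*n})-nm(\mu)\ge x-D-n\pi x\ge3x/4.
\]
With probability at least $3/4$, all observations lie in $[0,D]$. In that case Jensen's inequality, Hoeffding's lemma and (\ref{big}) give
\[
 A_v(\wh\mu_u^{*n})-n\wh m_u\le\inf_{h>0}\Big\{\frac{nhD^2}8+\frac{\log(1/v)}h\Big\}\le\frac x4,
\]
and so $\sqrt u\,r_{n,u}\le-\sqrt u\,xv^{1/p}/(2n)$.

It remains to see that $\sqrt u\,xv^{1/p}/n\to\infty$. For $\lambda=2$ this quantity is of order $(u/n)^{1/q}$. For $\lambda>2$ it is of order
\[
 \min\bigg\{\Big(\frac u{n^{(1-1/p)/\kappa}}\Big)^\kappa,\ \Big(\frac u{n^{1+(\lambda-2)/p}(\log n)^{\lambda/p-1}}\Big)^{1/2}\bigg\}.
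\]
The identity
\[
 \frac{1-1/p}\kappa-1-\frac{\lambda-2}p=\frac{\lambda-2}\kappa\Big(\frac1p-\frac12\Big)\Big(\frac1p-\frac1\lambda\Big)
\]
shows that the larger of the two denominators is the one that appears in (b). So the minimum tends to infinity.

\emph{Step 2: $\kappa=0$.} Here we add up sampling fluctuations on many scales. We have $\lambda>2$, $1/q=1/2-1/\lambda$ and $(\log u)/n^{2/q}\to\infty$. In particular $n$ is bounded by a power of $\log u$. Put $J:=\lfloor(\log_{16}u)/(4\lambda)\rfloor$ and, for $J<k\le2J$,
\[
 \pi_k:=4^k/u,\quad x_k:=\eps(J\pi_k)^{-1/\lambda},\quad\bar\pi:=\sum_k\pi_k,\quad\mu:=(1-\bar\pi)\mu_0+\sum_k\pi_k\delta_{x_k}.
\]
Then $\bar\pi\le2u^{-7/8}$ and $\sum_k\pi_kx_k^\lambda=\eps^\lambda$. So $\mu$ is as close to $\mu_0$ as required, and $W_1(\mu,\mu_0)\to0$.

From now on $J<k<2J$. Let $v_k:=2n\pi_k$ and $w_k:=J^{-1/q}v_k^{1/p}$, and define
\[
 \rho(X):=\ex X+\sum_kw_k\max\big\{A_{v_k}(X)-\ex X,\ \theta_k(A_{1/2}(X)-\ex X)\big\}.
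\]
Here $\theta_k\ge0$ is chosen so that the two entries of the maximum agree for $X\sim\mu^{*n}$.

We check that $\rho\in\mathcal C$. By (\ref{RU}) and conditional Jensen, $A_{1/2}(\mu^{*n})-nm(\mu)\ge A_{1/2}(\mu)-m(\mu)$, and the right side has a positive limit. Also $A_{v_k}(\mu^{*n})\le Cnv_k^{-1/\lambda}$ by H\"older's inequality. Hence
\[
 \sum_kw_k(1+\theta_k)\le Cn\sum_kv_k^{1/2}\to0.
\]
Once this sum is at most $1$, $\rho$ is a maximum of convex combinations of $\ex$, $A_{1/2}$ and the $A_{v_k}$, and so it is coherent. Since the $v_k$ form a geometric sequence,
\[
 \Big(\sum_kw_k\varphi_{v_k}\Big)^q\le(1-4^{-1/q})^{-q}J^{-1}\sum_k\varphi_{v_k}.
\]
Therefore $|\rho(X)|\le\rho(|X|)\le(3+\|\sum_kw_k\varphi_{v_k}\|_q)\|X\|_p\le K_0\|X\|_p$.

Write $\Delta(v):=A_v(\wh\mu_u^{*n})-A_v(\mu^{*n})$. By the choice of $\theta_k$,
\begin{equation}\label{ties}
 n\cE_{n,u}\ge\sum_kw_k\Delta(v_k)_+-2n|\wh m_u-m(\mu)|-|\Delta(1/2)|.
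\end{equation}
By (\ref{crude}), the last two terms have expectation $O(n/\sqrt u)$.

To bound $\Delta(v_k)$ from below, put $f_k:=(\cdot-x_{k+1})_+$. For nonnegative numbers we have $(\sum_iy_i-x)_+\ge\sum_i(y_i-x)_+$. So (\ref{RU}) gives the inequality in
\begin{equation}\label{low}
 A_{v_k}(\wh\mu_u^{*n})\ge A_{2\pi_k}(\wh\mu_u)=x_{k+1}+\frac1{2\pi_k}\int f_k\,d\wh\mu_u.
\end{equation}
The equality holds if $x_{k+1}$ is a $(1-2\pi_k)$-quantile of $\wh\mu_u$. By Chebyshev's inequality this has probability tending to $1$, uniformly in $k$, because $\mu(x_{k+1},\infty)\le\frac43\pi_k$, $\mu\{x_{k+1}\}=4\pi_k$ and $u\pi_k\ge4^J$.

For i.i.d.\ $X_i\sim\mu$ and $Z_i:=X_i\one_{\{X_i>D\}}$ we have
\[
 \Big(\sum_{i\le n}X_i-nD-x_{k+1}\Big)_+\le\sum_if_k(X_i)+\sum_{i\ne l}Z_i\one_{\{Z_l>0\}}.
\]
Insert $x=x_{k+1}+nD$ in (\ref{RU}), and use $\ex Z_1\le1$ and $\bar\pi/\pi_k\le4^J\le u^{1/(8\lambda)}$. This gives
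\begin{equation}\label{up}
 A_{v_k}(\mu^{*n})\le x_{k+1}+\frac1{2\pi_k}\int f_k\,d\mu+nD+nu^{1/(8\lambda)}.
\end{equation}
The last two terms are $o(x_k2^{-k})$ uniformly in $k$, since $x_k2^{-k}\ge\eps J^{-1/\lambda}u^{3/(4\lambda)}$.

The variable $f_k(Y_1)$ has variance at least $\pi_kx_k^2/C$ and $\lambda$th moment at most $\eps^\lambda=J\pi_kx_k^\lambda$. The Lyapunov ratio of $u$ independent copies is thus at most $CJ4^{-J(\lambda/2-1)}\to0$. Hence $(2\pi_k)^{-1}\int f_k\,d(\wh\mu_u-\mu)$ is asymptotically normal, uniformly in $k$, with standard deviation at least $x_k2^{-k}/C$. With (\ref{low}) and (\ref{up}) we obtain $c_1>0$ such that, for large $n$ and all $k$,
\[
 \pr[\Delta(v_k)\ge c_1x_k2^{-k}]\ge1/3.
\]
The fraction of indices $k$ for which this event occurs has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. Finally,
\[
 w_kx_k2^{-k}=\eps(2n)^{1/p}(Ju)^{-1/2}\qquad\text{for every }k.
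\]
So with probability at least $1/5$, the sum in (\ref{ties}) multiplied by $\sqrt u/n$ exceeds a fixed positive multiple of $J^{1/2}n^{-1/q}$. This tends to infinity, and the claim follows.

\emph{Step 3: a single pair $(\mu,\rho)$.} Start with $\mu_0:=(\delta_0+\delta_1)/2$ and $\rho_0:=\ex$. Given $\mu_{j-1}$, $\rho_{j-1}$ and $0<\eps_j\le2^{-j-2}$, apply the claim to $\mu_{j-1}$ and $\eps_j$. It gives $n_j\ge j$, a simple $\mu_j$ and $\rho'\in\mathcal C$. Put $\rho_j:=(1-\eps_j)\rho_{j-1}+\eps_j\rho'$. The error is linear in the risk measure, and (\ref{crude}) applies to $\rho_{j-1}$ with $s(\mu_j)\le s(\mu_{j-1})+1$. So if $y$ was chosen large enough, the pair $(\mu_j,\rho_j)$ satisfies
\[
 \pr\big[\sqrt{u_{n_j}}\,|\cE_{n_j,u_{n_j}}|>j+1\big]\ge1/7.
\]
The $\mu_j$ converge in $W_\lambda$ and in total variation to a nondegenerate $\mu$ on $[0,\infty)$ satisfying (a). The $\rho_j$ converge uniformly on the unit ball of $L^p$ to some $\rho$ satisfying (c). All three distances from stage $j$ to the limit are at most $2K_0\sum_{i>j}\eps_i$.

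Only finitely many samples of size $u_{n_j}$ can arise from $\mu_j$. The probability of each, and the error it produces, depend continuously on the pair for these distances. We may therefore choose the later $\eps_i$ so small that the limit pair satisfies $\pr[\sqrt{u_{n_j}}\,|\cE_{n_j,u_{n_j}}|>j]\ge1/8$ for every $j$. \qed

\subsection{Proof of Theorem \ref{var}}

If $\mu$ is concentrated on $x_0+h\mathbb Z$, then $\sqrt{u_n}\,\cE_{n,u_n}$ takes values in $(h\sqrt{u_n}/n)\mathbb Z$. A nondegenerate normal limit thus requires $\sqrt{u_n}/n\to0$.

Now let $u_n=o(n^2)$ and, without loss of generality, $m=0$. By Lemma \ref{normal} it suffices to prove (\ref{rem}). The local limit theorems of Gnedenko \cite[Chapter VII]{Pe} and Stone \cite{St} give
\begin{equation}\label{llt}
 \sup_x\big|s\sqrt n\,\mu^{*n}(x,x+h]-h\Phi'(x/(s\sqrt n))\big|\to0,
\end{equation}
where $h$ is the maximal span if $\mu$ is lattice and $h=1$ otherwise.

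Let $d_{n,u}$ be the Kolmogorov distance between $\mu^{*n}$ and the centered version of $\wh\mu_u^{*n}$. The $\alpha$-quantiles of these two laws are $n\ell_n(\mu)$ and $n\ell_n(\wh\mu_u)$, and the open interval between them has $\mu^{*n}$-mass at most $d_{n,u}$. By Lemma \ref{normal}, almost surely both quantiles lie in $[-C\sqrt n,C\sqrt n]$ for all large $n$ and $u$. In that range every interval $(x,x+h]$ has mass at least a constant times $n^{-1/2}$, by (\ref{llt}). Hence
\begin{equation}\label{inv}
 n|r_{n,u}|\le C(1+\sqrt n\,d_{n,u}).
\end{equation}

Let $f$ and $\wh f_u$ be the characteristic functions of $\mu$ and of the centered $\wh\mu_u$. Choose $t_0\in(0,1/s]$ with $\int\min\{y^2,t_0|y|^3\}\,\mu(dy)<s^2/8$. Taylor's formula and $W_2(\wh\mu_u,\mu)\to0$ show that, almost surely for large $u$, both $|f(t)|$ and $|\wh f_u(t)|$ are at most $e^{-s^2t^2/4}$ on $[-t_0,t_0]$. The smoothing inequality \cite[Chapter V, Theorem 1]{Pe} states that
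\[
 d_{n,u}\le\int_{-t_0}^{t_0}\frac{|\wh f_u(t)^n-f(t)^n|}{|t|}\,dt+C\sup_x\mu^{*n}[x,x+C/t_0].
\]
The last term is $O(n^{-1/2})$ by (\ref{llt}). Put $\Theta_N(t):=\max_{N\le u\le2N}|\wh f_u(t)-f(t)|/|t|$. With (\ref{inv}) we obtain, almost surely for all large $n$, $N$ and all $u\in[N,2N]$,
\begin{equation}\label{fourier}
 |r_{n,u}|\le\frac Cn+C\int_{-t_0}^{t_0}\sqrt n\,e^{-ns^2t^2/8}\,\Theta_N(t)\,dt.
\end{equation}

With $g_t(y):=e^{ity}-1-ity$ we have the identity
\[
 e^{it\wh m_u}\big(\wh f_u(t)-f(t)\big)=\int g_t\,d(\wh\mu_u-\mu)-g_t(\wh m_u)+(1-f(t))(e^{it\wh m_u}-1).
\]
Doob's inequality therefore gives $\ex\Theta_N(t)\le CN^{-1/2}\omega(t)$, where $\omega(t):=|t|+\|g_t(Y_1)\|_2/|t|$. Since $|g_t(y)|/|t|\le\min\{2|y|,|t|y^2\}$, the function $\omega$ is bounded on $[-t_0,t_0]$ and tends to zero as $t\to0$.

For $N=u_n$ the integral in (\ref{fourier}) thus has expectation $o(u_n^{-1/2})$. As $1/n=o(u_n^{-1/2})$, the first part of (\ref{rem}) follows. For the second part, indices with $n\ge u_n$ are covered by (\ref{LZ}). For the others, let $N$ be the power of $2$ with $N\le u_n<2N$. Then $\sqrt n\,e^{-ns^2t^2/8}\le C\min\{\sqrt N,1/|t|\}$. The integral is therefore bounded by a variable $\xi_N$, not depending on $n$, with $\ex\xi_N=O(N^{-1/2}\log N)$. Hence $\sum_NN^\gamma\xi_N<\infty$ a.s. \qed

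\subsection{Proof of Theorem \ref{dan}}

We write $u=u_n$.

(ii)$\Rightarrow$(i): If the variance is finite, apply Theorem \ref{suff} with $\lambda=\max\{p,2\}$. Otherwise $p<2$, and we use the following classical facts; see \cite{GGM,AG}. There is a sequence $(b_n)$, regularly varying with index $1/2$, such that the law of $n(\wh m_n-m)/b_n$ tends to $\cN_{0,1}$, together with all absolute moments of order less than $2$. Moreover $n\wh s_n^2/b_n^2\to1$ and $\max_{i\le n}|Y_i|/b_n\to0$ in probability.

By $W_p$-continuity of $\cR$ we obtain $n\ell_n(\mu)=b_n(\cR(\cN_{0,1})+o(1))$. The standardized version of $\wh\mu_u^{*n}$ has variance $1$, and its summands are bounded by $2\max_{i\le u}|Y_i|/(\sqrt n\,\wh s_u)=o_\pr(1)$. By Lindeberg's theorem it tends to $\cN_{0,1}$ in $W_2$, in probability. Hence $n\ell_n(\wh\mu_u)=\sqrt n\,\wh s_u(\cR(\cN_{0,1})+o_\pr(1))$. Regular variation gives $\sqrt n\,\wh s_u/b_n\to1$ in probability, so $r_{n,u}=o_\pr(b_u/u)$. This proves (i), with $a_n=nb_u/u$ and $d_n=\cR(\mu^{*n})$, and also the last assertion of the theorem.

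(i)$\Rightarrow$(ii): Let $(N_1,\dots,N_u)$ be multinomial with $n$ trials and equal cell probabilities, and put $T(y):=\rho(\sum_iN_iy_i)$ for $y\in\R^u$. Then $T$ is symmetric and $\cR(\wh\mu_u^{*n})=T(Y_1,\dots,Y_u)$. In each coordinate, $T$ is Lipschitz with constant $K\|N_1\|_p\le C_1$, where $C_1$ does not depend on $n$.

If $k$ coordinates are each raised by at least $h>0$, monotonicity and subadditivity show that $T$ increases by at least
\begin{equation}\label{incr}
 -h\rho(-N_1-\dots-N_k)\ge h\big(kn/u-C\sqrt k\big)\ge hk/(2c)
\end{equation}
for $k\ge k_0$ and large $n$. The middle step uses (\ref{ros}) for the binomial variable $N_1+\dots+N_k$.

We claim that there are no $\eps,\eta>0$ such that, for infinitely many $n$, two sets $I_n=(-\infty,z_n]$ and $I_n'=[z_n+\eps a_n,\infty)$ both have $\mu$-mass at least $\eta/u$. Otherwise write
\[
 \mu=\frac\eta u\,\mu(\cdot|I_n)+\frac\eta u\,\mu(\cdot|I_n')+\Big(1-\frac{2\eta}u\Big)\mu_n^\circ
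\]
with a probability measure $\mu_n^\circ$, and generate the sample from this mixture. Fix $k\ge k_0$. Consider the event that exactly $k$ observations come from the first component and none from the second, and the event with these two roles exchanged. The events are disjoint and have the same probability, which tends to $e^{-2\eta}\eta^k/k!$. By (\ref{incr}), the two conditional laws of $T$ can be coupled so that the values differ by at least $\eps a_nk/(2c)$. One of the two values is then at distance at least $\eps a_nk/(4c)$ from $d_n$. So (i) gives
\[
 2\big(1-\Phi(\eps k/(4c))\big)\ge e^{-2\eta}\eta^k/k!\qquad\text{for all }k\ge k_0.
\]
This is false for large $k$, and the claim is proved.

As $\mu$ is nondegenerate, the claim implies $a_n\to\infty$. Letting one of the two half-lines end at a median of $\mu$, we then obtain
\begin{equation}\label{nojump}
 u_n\pr[|Y_1|>\eps a_n]\to0\qquad\text{for every }\eps>0.
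\end{equation}
So (i) remains true when the observations are projected onto $[-\eps a_n,\eps a_n]$. By the Efron--Stein inequality, $T/a_n$ then has variance at most $C_1^2\eps^2u_n\Lambda(\eps a_n)$, where $\Lambda(x):=\ex\min\{Y_1^2/x^2,1\}$. The variance is lower semicontinuous under weak convergence. Taking $\eps:=1/(2C_1)$ we conclude that $\liminf_nu_n\Lambda(\eps a_n)\ge4$.

The function $\Lambda$ is positive and decreases to zero. For large $x$ let $n=n(x)$ be the first index with $u_n\Lambda(x)\ge1$. Then $n(x)\to\infty$ and $u_n\Lambda(x)\le u_n/u_{n-1}\le2$, so $x>\eps a_n$. By (\ref{nojump}),
\[
 \pr[|Y_1|>x]/\Lambda(x)\le u_n\pr[|Y_1|>\eps a_n]\to0.
\]
Since $\Lambda(x)=\pr[|Y_1|>x]+x^{-2}\ex[Y_1^2\one_{\{|Y_1|\le x\}}]$, this is (ii). \qed

\begin{thebibliography}{99}
\bibitem{AG} de Acosta, A. and Gin\'e, E. (1979). Convergence of moments and related functionals in the general central limit theorem in Banach spaces. \emph{Z. Wahrsch. Verw. Gebiete} 48, 213--231.
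\bibitem{BT} Bartl, D. and Tangpi, L. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.
\bibitem{BKMR} Bellini, F., Klar, B., M\"uller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 41--48.
\bibitem{BZ} Beutner, E. and Z\"ahle, H. (2018). Bootstrapping Average Value at Risk of single and collective risks. \emph{Risks} 6, article 96.
\bibitem{BF} Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\bibitem{CM} Cs\"org\H o, S. and Mason, D.M. (1989). Bootstrapping empirical functions. \emph{Ann. Statist.} 17, 1447--1471.
\bibitem{FS} F\"ollmer, H. and Schied, A. (2011). \emph{Stochastic Finance}, 3rd ed. de Gruyter.
\bibitem{GGM} Gin\'e, E., G\"otze, F. and Mason, D.M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.
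\bibitem{GZ} Gin\'e, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. \emph{Ann. Statist.} 17, 684--691.
\bibitem{HLL} Huang, Z., Lam, H. and Liu, Z. Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.
\bibitem{IMR} Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.} 28, 173--176.
\bibitem{KLS} Knispel, T., Laeven, R.J.A. and Svindland, G. Asymptotic analysis of risk premia under linear risk sharing with law-invariant risk measures. arXiv:2107.01730.
\bibitem{KZ} Kr\"atschmer, V. and Z\"ahle, H. (2011). Sensitivity of risk measures with respect to the normal approximation of total claim distributions. \emph{Insurance Math. Econom.} 49, 335--344.
\bibitem{Lauer} Lauer, A. (2017). \emph{Nonparametric estimation of risk measures of collective risks}. Dissertation, Saarland University. doi:10.22028/D291-26949.
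\bibitem{LZ} Lauer, A. and Z\"ahle, H. (2015). Nonparametric estimation of risk measures of collective risks. arXiv:1504.02693.
\bibitem{LZ17} Lauer, A. and Z\"ahle, H. (2017). Bootstrap consistency and bias correction in the nonparametric estimation of risk measures of collective risks. \emph{Insurance Math. Econom.} 74, 99--108.
\bibitem{Pe} Petrov, V.V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem{Pitts} Pitts, S.M. (1994). Nonparametric estimation of compound distributions with applications in insurance. \emph{Ann. Inst. Statist. Math.} 46, 537--555.
\bibitem{RU} Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 1443--1471.
\bibitem{Sh} Shapiro, A. (2013). On Kusuoka representation of law invariant risk measures. \emph{Math. Oper. Res.} 38, 142--152.
\bibitem{St} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 546--551.
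\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
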